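# Sparse Convex Approximation in Curved Spaces: The Sharp Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract—** In a Hilbert space, every point in the convex hull of a bounded set is within $O(k^{-1/2})$ of a convex combination of $k$ of its elements. We determine the corresponding rate for geodesic convex hulls in Hadamard manifolds. For a fixed radius and a fixed negative lower bound on the curvature, the worst-case error over all dimensions is of exact order $1/\sqrt{\log k}$. A balanced tree of midpoints attains this rate. The matching lower bound holds in products of two hyperbolic spaces and for positive definite matrices. In these spaces, the usual $1/k$ rate for sparse least squares approximation becomes $1/\log k$ for targets in the hull, and $1/\sqrt{\log k}$ for general bounded targets. If the approximant may leave the hull of the selected elements, then under the same radius and curvature bounds a quasi-polynomial number of elements suffices.

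**Keywords—** Approximate Carathéodory theorem, Geodesic convexity, Greedy approximation, Positive definite matrices, Sparse approximation.

## I. Introduction

Many estimation methods build a model by combining a few elements of a library $S$. Their basic justification is Maurey's lemma [1]: in a Hilbert space, $k$ elements of a bounded library approximate any point of its convex hull to within $O(k^{-1/2})$, whatever the dimension. Greedy versions are due to Jones [2] and Barron [3]. Targets outside the hull were treated in [4], and Banach spaces in [5]. Zhang [6] brought these results together with boosting and mixture estimation. He showed that a convex objective with bounded second derivatives along segments can be minimized to within $O(1/k)$ using $k$ elements.

Zhang stresses that his formulation needs no topology. Indeed his problem, algorithm and main assumption mention only segments between pairs of points. They therefore make sense for models that are combined along geodesics, such as covariance matrices or points in products of hyperbolic spaces [7]. We ask whether sparse solutions still exist in that setting, and how many elements they need.

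The difficulty is that a geodesic convex hull is not parametrized by weights. The order in which points are combined matters, and the process of adding segments need not terminate [8]. For positive definite matrices, this obstacle led Fletcher et al. [9] to work with a larger substitute for the hull. In general Hadamard spaces, Goodwin [10] recently showed that the closed hull of a finite set can be noncompact; see also [11].

The closest positive results concern barycenters. Sturm's law of large numbers [12] approximates a barycenter by successive geodesic steps. Boukhateb, Brunel and Stromme [13, Theorems 5.26 and 5.27] give dimension-free sparse approximations of barycentric hulls, and show that these coincide with geodesic hulls in the model spaces of constant curvature. We know of no earlier dimension-free rate for the whole geodesic hull under variable curvature.

We prove that such a rate exists when the curvature is nonpositive and bounded below, and that it is exponentially slower than Maurey's. For fixed radius and curvature bounds, accuracy $\epsilon$ requires $\exp(\Theta(\epsilon^{-2}))$ elements in the worst case. A single hyperbolic space still has the rate $k^{-1/2}$ on bounded sets, but a product of two already has the worst possible order. We also show that the exponential cost comes from staying inside the hull of the selected elements.

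Several tools are borrowed. The relation between convexity, martingales and iterated barycenters on manifolds is developed in [14], [15]. Our test functions are the almost linear functions of Jost and Karcher [16]. The weighted square in Section V is modeled on convex functions used by Kendall [17]. The estimator in Theorem IV.3 is a discrete form of stochastic antidevelopment [18].

Section II states the problem, the sampling procedure and the main theorem. Section III analyzes one step of the procedure, and Section IV derives the upper bounds. Section V gives the examples that prove the lower bounds. Section VI lists what remains open.

## II. A Sampling Algorithm for Geodesic Convex Hulls

Let $V$ be a complete, simply connected, finite-dimensional Riemannian manifold with sectional curvatures in $[-\kappa,0]$. Write $d$ for its distance and $x\#y$ for the midpoint of $x$ and $y$. Let $S$ be a nonempty subset of a closed ball $B(o,R)$, and put
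$$\tau=\kappa R^2 .$$
The letters $c,C$ denote positive absolute constants, which may change from line to line.

Let $\overline{\mathrm{co}}(S)$ be the smallest closed geodesically convex set containing $S$, and define
$$\mathrm{co}_k(S)=\bigcup_{S'\subset S,\ |S'|\le k}\overline{\mathrm{co}}(S').$$
Thus any amount of interpolation among the $k$ selected elements is allowed. The geodesic version of the greedy algorithm in [6] has its $k$th iterate in $\mathrm{co}_{k+1}(S)$. So does the variant that reoptimizes over the hull of all selected elements.

Our upper bound uses much simpler points. Set
$$S_0=S,\qquad S_{t+1}=\{x\#y:x,y\in S_t\},\qquad S_\infty=\bigcup_t S_t .$$
These sets are nested, and $S_T\subset \mathrm{co}_{2^T}(S)$. The closure of $S_\infty$ is closed under midpoints, so it equals $\overline{\mathrm{co}}(S)$. It lies in $B(o,R)$ because balls are convex.

Fix $x\in S_\infty$ and $\delta>0$. Represent $x$ as the root of a finite binary tree whose leaves are in $S$ and whose internal nodes are the midpoints of their children. At each internal node, divide the segment joining the children into $2^m$ equal pieces of length at most $\delta/2$, with $m\ge1$.

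The *fine walk* starts at $x$ and performs a simple random walk on the division points of the root's segment. On reaching a child, it continues on that child's segment. Leaves are absorbing. This is a finite Markov chain that is absorbed almost surely. Its states have locations in $S_\infty$, and we use the same letter for a state and its location. Every nonabsorbing state is the midpoint of its two equally likely successors.

One step of the *$\delta$-walk* from a state $a$ consists in running the fine walk until it is absorbed or is at distance at least $\delta/2$ from $a$. We denote the resulting random state by $a'$.

**Algorithm II.1:** (Branching midpoint sampling)

> Given a state $a$ and a depth $T$, produce $Y_T(a)$ as follows.
> If $T=0$, return $a$.
> Otherwise draw two independent steps $a',a''$ of the $\delta$-walk from $a$.
> Return $Y_{T-1}(a')\,\#\,Y_{T-1}(a'')$, using independent recursive calls.

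Let $\epsilon_k(\kappa,R)$ be the supremum of $d(x,\mathrm{co}_k(S))$ over all $V$ and $S$ as above and all $x\in\overline{\mathrm{co}}(S)$. Theorems IV.1 and V.1 combine to give our main result.

**Theorem II.1:** For all $\kappa,R>0$ and $k\ge2$,
$$\frac{c\,R\min(1,\tau)}{\sqrt{1+\ln k/(1+\tau)}}\ \le\ \epsilon_k(\kappa,R)\ \le\ \frac{C\,R(1+\tau)}{\sqrt{\ln k}} .$$
In particular, for every fixed $\tau>0$ the error is of exact order $R/\sqrt{\ln k}$.

*Remark II.1:* A lower curvature bound is necessary. If $\tau\ge\max(1,\ln k)$, the theorem gives $\epsilon_k(\kappa,R)\ge cR$. Hence no bound that depends only on $R$ and $k$ tends to zero.

## III. One Step Analysis

We use the following standard comparison results [19], [20]. Here $\log_x$ is the inverse of $\exp_x$, and $q_p=\frac12d(p,\cdot)^2$.
$$d(x\#y,\,x'\#y')\le\tfrac12d(x,x')+\tfrac12d(y,y'), \tag{1}$$
$$|\log_xy-\log_xz|\le d(y,z), \tag{2}$$
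$$\nabla q_p(x)=-\log_xp,\qquad I\preceq\nabla^2q_p(x)\preceq\Big(1+\frac{\kappa\, d(p,x)^2}{3}\Big)I, \tag{3}$$
$$d(\exp_x\xi,\exp_x\zeta)\le2|\xi-\zeta|\quad\text{if }\kappa|\xi|^2\le1\text{ and }\kappa|\zeta|^2\le1. \tag{4}$$
The lower Hessian bound gives $d(p,x\#y)^2\le\frac12d(p,x)^2+\frac12d(p,y)^2-\frac14d(x,y)^2$. With (2) and the parallelogram law, this yields
$$d(p,x\#y)\le\tfrac12|\log_px+\log_py|. \tag{5}$$

Maurey's argument identifies a mean by testing it against linear functions. We use the following substitute from [16]. It needs no bound on the derivatives of the curvature.

**Lemma III.1:** Let $u$ be a unit tangent vector at $x$, and let $\delta>0$. There is a smooth function $\ell$ on $V$ such that $\ell(x)=0$, $\nabla\ell(x)=u$, $|\nabla\ell|\le1$ everywhere, and
$$\|\nabla^2\ell\|\le\frac{\kappa(\delta+r)^2}{6\delta}\quad\text{on }B(x,r),\text{ for every }r>0. \tag{6}$$
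Consequently, for $y,z\in B(x,r)$, both
$$|\ell(z)-\ell(y)-\langle\nabla\ell(y),\log_yz\rangle|\quad\text{and}\quad|\ell(y\#z)-\tfrac12\ell(y)-\tfrac12\ell(z)| \tag{7}$$
are at most $\kappa(\delta+r)^4/(3\delta)$.

*Proof.* Put $p_\pm=\exp_x(\pm\delta u)$ and $\ell=(q_{p_-}-q_{p_+})/(2\delta)$. Then
$$\nabla\ell(y)=\frac{\log_yp_+-\log_yp_-}{2\delta}.$$
This equals $u$ at $x$ and has norm at most one by (2). Inequality (6) follows from (3). Taylor's formula on the segment from $y$ to $z$ gives the last assertion. □

From now on, $A\approx B$ means $|A-B|\le C\kappa\delta^3$.

**Lemma III.2:** Suppose that $\delta\le2R$ and $\kappa\delta^2\le1$. From every state $a$, the $\delta$-walk has the following properties.

(i) $d(a,a')\le\delta$.

(ii) $\varphi(a)\le E\varphi(a')$ for every function $\varphi$ that is convex on $B(a,\delta)$.

(iii) $|E\varphi(a')-\varphi(a)|\le\Lambda\delta^2/2$ if $\|\nabla^2\varphi\|\le\Lambda$ on $B(a,\delta)$.

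(iv) The number $N$ of steps until absorption satisfies $EN\le12R^2/\delta^2$.

*Proof.* Fine steps have length at most $\delta/2$, so the stopped fine walk stays in $B(a,\delta)$. This proves (i). A convex function of that walk is a bounded submartingale, and optional stopping gives (ii). Applying (ii) to $\Lambda q_a\pm\varphi$ gives (iii).

By (3), the function $q_o-\frac12q_a$ is convex on $B(a,\delta)$. Hence
$$Eq_o(a')-q_o(a)\ge\tfrac14Ed(a,a')^2 .$$
Sum this inequality along the walk. We have $0\le q_o\le R^2/2$, and each of the first $N-1$ steps has length at least $\delta/2$. Therefore $EN\le1+8R^2/\delta^2\le12R^2/\delta^2$. □

Using only two samples creates a random error of order $\delta$ at every level. The next lemma shows that these errors do not accumulate, because each midpoint contracts the fluctuation. Only the bias accumulates, and it grows by $O(\kappa\delta^3)$ per level. We write $\|\cdot\|_4$ for the $L_4$ norm of a random variable.

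**Lemma III.3:** There is an absolute constant $C_0\ge1$ with the following property. Under the assumptions of Lemma III.2, suppose that every state $b$ satisfies
$$\|d(b,Y_t(b))\|_4\le20\delta,\qquad |E\log_bY_t(b)|\le\beta,$$
where $\beta+C_0\kappa\delta^3\le\delta$. Then the same bounds hold at depth $t+1$, with $\beta$ replaced by $\beta+C_0\kappa\delta^3$.

*Proof.* Fix $a$. Write $W=Y_t(a')$, $W'=Y_t(a'')$ and $Y=W\#W'$. The points $W,W'$ are independent and identically distributed. All points involved lie in $B(a,r)$, where
$$r=\delta+d(a',W)+d(a'',W'),\qquad \|r\|_4\le41\delta .$$
Take a unit vector $u$ at $a$, and let $\ell$ be given by Lemma III.1. The errors in (7) have expectation at most $C\kappa\delta^3$. Thus
$$\langle u,E\log_aY\rangle\approx E\ell(Y)\approx E\ell(W)\approx\langle u,E\log_aW\rangle,$$
and also
$$E\ell(W)\approx E\ell(a')+E\langle\nabla\ell(a'),\log_{a'}W\rangle .$$
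By (6) and Lemma III.2(iii), $E\ell(a')\approx0$. Conditioning on $a'$ and using $|\nabla\ell|\le1$ bounds the last term by $\beta$. Since $u$ is arbitrary, both $E\log_aY$ and $E\log_aW$ have norm at most $\beta+C_0\kappa\delta^3\le\delta$, for a suitable $C_0$.

Now let $\xi=\log_aW-E\log_aW$, and define $\xi'$ in the same way from $W'$. Then $\|\xi\|_4\le22\delta$. These vectors are independent and centered, so
$$E|\xi+\xi'|^4=2E|\xi|^4+2(E|\xi|^2)^2+4E\langle\xi,\xi'\rangle^2\le8E|\xi|^4 .$$
By (5), $\|d(a,Y)\|_4\le\delta+2^{-1/4}\cdot22\delta<20\delta$. □

## IV. Rate of Convergence

**Theorem IV.1:** For every $x\in\overline{\mathrm{co}}(S)$ and $T\ge1$,
$$d(x,S_T)\le\frac{CR(1+\tau)}{\sqrt T}.$$

*Proof.* By density, it suffices to bound $e(T)=\sup_{x\in S_\infty}d(x,S_T)$. Put $A=140R(1+98C_0\tau)$. We shall prove
$$e(2T)\le\frac A{\sqrt T}+\frac{e(T)}4. \tag{8}$$
Let $\delta=7R/\sqrt T$. If $\delta>2R$ or $C_0\kappa\delta^2>1$, then $A/\sqrt T\ge2R$ and (8) is immediate. Otherwise fix $x\in S_\infty$ and its $\delta$-walk, and set
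$$b_t=\max_aEd(a,Y_t(a)).$$
Starting from $\beta=0$, Lemma III.3 gives $b_t\le20\delta$ for all $t\le t_0=\lfloor1/(C_0\kappa\delta^2)\rfloor$. If $\kappa=0$, this holds for all $t$.

Next, $b_{s+t}\le b_s+b_t$. Indeed, $Y_{s+t}(a)$ is obtained from $Y_s(a)$ by replacing each of its $2^s$ terminal states $b$ with $Y_t(b)$. By (1), the root moves by at most the average displacement of these states. It follows that
$$b_T\le20\delta(1+2C_0\kappa\delta^2T)=A/\sqrt T .$$

Each terminal state of $Y_T(x)$ is distributed as the $\delta$-walk after $T$ steps. By Lemma III.2(iv), it is unabsorbed with probability at most $12/49<1/4$. Keep the absorbed states, which lie in $S$. Replace each of the others by a point of $S_T$ at distance at most $e(T)+\epsilon$, where $\epsilon>0$ is arbitrary. The new root belongs to $S_{2T}$. By (1), its expected distance from $x$ is at most $b_T+(e(T)+\epsilon)/4$. This proves (8).

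Since $e(1)\le2R$ and $7/4<3/\sqrt2$, induction gives $e(T)\le3A/\sqrt T$ when $T$ is a power of two. The general case follows because $e$ is nonincreasing. □

Taking $T=\lfloor\log_2k\rfloor$ gives the upper bound of Theorem II.1. To state the consequence for optimization, write
$$\Delta f(v)=f(v)-\inf_{w\in\overline{\mathrm{co}}(S)}f(w).$$

**Theorem IV.2:** Let $k\ge2$. If $f$ is $L$-Lipschitz on $\overline{\mathrm{co}}(S)$, then
$$\inf_{v\in\mathrm{co}_k(S)}\Delta f(v)\le\frac{CLR(1+\tau)}{\sqrt{\ln k}}.$$
Suppose instead that $f$ is twice continuously differentiable, that $\|\nabla^2f\|\le M$ on the hull, and that its minimum over the hull is attained at a point $w_*$ with $\nabla f(w_*)=0$. Then
$$\inf_{v\in\mathrm{co}_k(S)}\Delta f(v)\le\frac{CMR^2(1+\tau)^2}{\ln k}.$$

*Proof.* For the first bound, apply Theorem IV.1 to a minimizing sequence. For the second, apply it to $w_*$ and use $\Delta f(v)\le\frac M2d(v,w_*)^2$. □

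We now drop the requirement that the approximant lie in the hull of the selected elements. A *$k$-term formula* is a map $\Phi:V^k\to V$ composed of the operations $\exp$ and $\log$, parallel transport along segments, and linear combinations of tangent vectors with fixed coefficients.

**Theorem IV.3:** For $0<\epsilon\le R/2$ there is a $k$-term formula $\Phi$, depending only on $\kappa,R,\epsilon$, such that
$$\ln k\le C_\tau\ln^3(R/\epsilon)\qquad\text{and}\qquad d(x,\Phi(S^k))\le\epsilon\ \text{ for all }x\in\overline{\mathrm{co}}(S).$$
Here $C_\tau$ depends only on $\tau$. In particular, if $S$ is finite, its hull is covered by $|S|^k$ balls of radius $\epsilon$, in any dimension.

*Proof.* All formulas constructed below satisfy $\Phi(u,\dots,u)=u$.

*Small $\tau$.* Assume $\tau\le c_0$, where $c_0\le1/16$ is an absolute constant chosen below. Suppose that every point of $S_\infty$ is within $\delta\le2R$ of some point of $\Phi(S^k)$. The identity map has this property with $\delta=2R$. We show how to halve $\delta$.

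Take the $\delta$-walk of $x\in S_\infty$. For each state $a$, choose $\tilde a\in\Phi(S^k)$ with $d(a,\tilde a)\le\delta$, and take $\tilde a=a$ if $a$ is absorbing. Let $P$ denote parallel transport from $\tilde a'$ to $\tilde a$, and define
$$r(a)=E\big[\log_{\tilde a}\tilde a'+P\log_{\tilde a'}a'\big]-\log_{\tilde a}a .$$
This vector vanishes at absorbing states. To bound it elsewhere, take a unit vector $u$ at $\tilde a$ and its function $\ell$. All points involved lie in $B(\tilde a,3\delta)$, and (6) gives $|\nabla\ell(\tilde a')-P^{-1}u|\le C\kappa\delta^2$. By (7) and Lemma III.2(iii),
$$\langle u,r(a)\rangle\approx E\big[\ell(\tilde a')+\big(\ell(a')-\ell(\tilde a')\big)\big]-\ell(a)\approx0 .$$
Thus $|r(a)|\le C_1\kappa\delta^3$ for an absolute constant $C_1\ge1$.

Run the walk $a_0=x,a_1,\dots,a_T$ for $T=\lceil192R^2/\delta^2\rceil$ steps. Define
$$W_T=0,\qquad W_t=\log_{\tilde a_t}\tilde a_{t+1}+P_tW_{t+1},$$
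where $P_t$ is parallel transport from $\tilde a_{t+1}$ to $\tilde a_t$. By the Markov property, the vectors $e_t=E[W_t\mid a_t]-\log_{\tilde a_t}a_t$ satisfy
$$e_t=r(a_t)+E[P_te_{t+1}\mid a_t].$$
Choose $c_0=1/(192C_1)$. Lemma III.2(iv) then gives
$$|e_0|\le C_1\kappa\delta^3EN+\delta\Pr(N>T)\le\delta/8 .$$

Let $\overline W$ be the average of $m=(24T)^2$ independent copies of $W_0$. Since $|W_0|\le3\delta T$, we have $E|\overline W-EW_0|\le\delta/8$. Some outcome therefore satisfies $|\overline W-\log_{\tilde a_0}x|\le\delta/4$. By (4), the point $\exp_{\tilde a_0}\overline W$ is within $\delta/2$ of $x$.

This point is a value of a fixed formula with $(1+mT)k\le(CR/\delta)^6k$ arguments. Repeat the construction until the error on $S_\infty$ is at most $\epsilon/2$. Every point of the closed hull is then within $\epsilon$ of a value of the formula, and
$$\ln k\le C\ln^2(R/\epsilon). \tag{9}$$

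*Large $\tau$.* Assume $\tau>c_0$, and define $\delta$ by $\kappa(2\delta)^2=c_0$. Then $\delta\le R/2$, and $R/\delta$ depends only on $\tau$. Put
$$T=\lceil24R^2/\delta^2\rceil\,\lceil\log_2(R/\epsilon)\rceil,\qquad\epsilon'=\frac{\min(\epsilon,\delta)}{2T}.$$
Let $\Phi_{\rm loc}$ be the formula just constructed for radius $2\delta$ and accuracy $\epsilon'$. By Theorem IV.1 there is a midpoint formula $\Phi_0$, with a number of arguments depending only on $\tau$, whose error on the hull is less than $\delta/2$. Define $\Phi_{t+1}$ by applying $\Phi_{\rm loc}$ to copies of $\Phi_t$ with separate arguments.

Fix the $\delta$-walk of $x\in S_\infty$. We claim that for $t\le T$, each state $a$ has an approximant $g_t(a)$, among the values of $\Phi_t$ on $S$, with
$$d(a,g_t(a))\le t\epsilon'+\tfrac\delta2{\Pr}_a(N>t). \tag{10}$$
This holds for $t=0$. Given (10), the possible points $g_t(a')$ form a set $G\subset B(a,2\delta)$. Distance to a closed convex set is a convex function, so Lemma III.2(ii) gives
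$$d(a,\overline{\mathrm{co}}(G))\le Ed(a',g_t(a')).$$
Apply $\Phi_{\rm loc}$ to the library $G$, approximating the point of its hull nearest to $a$. This proves (10) for $t+1$.

From any state, the walk is absorbed within $\lceil24R^2/\delta^2\rceil$ steps with probability at least $1/2$. Hence $\Pr_x(N>T)\le\epsilon/R$, and (10) gives $d(x,g_T(x))\le\epsilon$. By (9), $\Phi_T$ has at most $\exp(C_\tau\ln^3(R/\epsilon))$ arguments. Density of $S_\infty$ completes the proof. □

## V. Examples

### A. Products of hyperbolic spaces

We use the Klein model of hyperbolic space of curvature $-1$. It is the open unit ball of a Euclidean space, and its geodesics are straight chords. We have $d(x,y)\ge|x-y|$ and
$$x\#y=\frac{\gamma(x)x+\gamma(y)y}{\gamma(x)+\gamma(y)},\qquad\gamma(x)=\cosh d(0,x)=\frac1{\sqrt{1-|x|^2}}. \tag{11}$$
To obtain (11), add the hyperboloid points $\gamma(x)(1,x)$ and $\gamma(y)(1,y)$. We also write $\ln\gamma(x)=\phi(|x|^2)$, where $\phi(t)=-\frac12\ln(1-t)$.

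In one hyperbolic space, the geodesic hull is the Euclidean hull, so Maurey's lemma applies. In a product, the factors assign different weights in (11). We shall arrange a small difference of weights that accumulates at every level of a binary tree. We then show that accumulating it requires entropy.

**Theorem V.1:** For all $\kappa,R>0$ and $k\ge2$, there are a product $V$ of hyperbolic spaces of curvature $-\kappa$, a finite set $S\subset B(o,R)$, and a point $w\in S_\infty$ such that
$$d(w,\mathrm{co}_k(S))\ge\frac{cR\min(1,\tau)}{\sqrt{1+\ln k/(1+\tau)}}.$$
Two factors suffice if $\tau$ is at most an absolute constant.

#### A.1 The construction

Take $\kappa=1$. Fix integers $n\ge1$ and $T\ge2$, and let $0<\rho\le\rho_0$, where $\rho_0\le1/100$ is a small absolute constant. Put $\eta=\rho^2/T$.

For a word $p$ of $t\le T$ signs, let
$$y(p)=\rho\prod_{s=1}^t\Big(1+\frac{\mathrm i\,p_s}{\sqrt T}\Big)\in\mathbb C=\mathbb R^2 .$$
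Its modulus depends only on $t$, and $|y(p)|^2\le 3\rho^2$. Set $\sigma(p)=1$ if $1\le t\le T-1$ and $p$ ends in $+$. Otherwise set $\sigma(p)=0$. Write $\hat p$ for $p$ with its last sign removed.

The library is indexed by $z=(z_1,\dots,z_n)$, where each block $z_j$ consists of $T$ signs. For a given $j$, call $h=(z_1,\dots,z_{j-1})$ the *history*. Take orthonormal vectors $e_{h,p}$ orthogonal to $\mathbb C$, and define
$$A_j(z)=y(z_j)+\sqrt\eta\sum_pe_{h,p},\qquad B_j(z)=y(z_j)+\sqrt\eta\sum_p\sqrt{1+\sigma(p)-\sigma(\hat p)}\;e_{h,p}.$$
Both sums run over the nonempty prefixes $p$ of $z_j$. Both vectors have squared norm $|y(z_j)|^2+\rho^2\le4\rho^2$.

Let $S$ consist of the points $u_z=(A_j(z),B_j(z))_{j\le n}$ in a product of $2n$ Klein balls. Then $S\subset B(o,3\rho\sqrt n)$, where $o$ is the origin.

Extend $A_j$ and $B_j$ linearly to probability vectors $\nu$ on the indices. Telescoping along common prefixes gives
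$$|B_j\nu|^2=|A_j\nu|^2+\eta Q_j(\nu),\qquad Q_j(\nu)=\sum_{z,z':\,h=h'}\nu(z)\nu(z')\,\sigma(z_j\wedge z_j'), \tag{12}$$
where $\wedge$ denotes the longest common prefix. Note that $0\le Q_j\le1$.

For $v\in V$, let $D_j(v)$ be the $\mathbb C$-component in the factor of $B_j$ minus the $\mathbb C$-component in the factor of $A_j$. The vector $D=(D_1,\dots,D_n)$ satisfies
$$|D(v)-D(v')|\le\sqrt2\,d(v,v'). \tag{13}$$
Finally, read each index $z$ as a leaf of the binary tree of depth $nT$. Place $u_z$ at that leaf, and take midpoints up to the root. Call the resulting point $w$.

**Lemma V.1:** For every $j$, $\ \operatorname{Im}D_j(w)\ge\rho\eta\sqrt T/25$.

*Proof.* Fix $j$ and omit it from the notation. Levels after block $j$ combine identical points in the two factors under consideration.

Within block $j$, fix a history. We claim that the two points at a node $p$ are $A\mu_p$ and $B\nu_p$, where $\mu_p$ and $\nu_p$ are distributions on completions of $p$. Under $\mu_p$ the remaining signs are uniform. Under $\nu_p$ they are independent, and the sign in position $s$ has a mean $\theta_s$ that depends only on $s$.

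Argue by backward induction, and consider siblings $p+$ and $p-$ of length $s$. We have
$$|A\mu_{p+}|=|A\mu_{p-}|,\qquad|A\nu_{p+}|=|A\nu_{p-}|,$$
and these norms do not depend on $p$. Indeed, the $\mathbb C$-components are $y(p\pm)$ times a common factor, and the other components agree up to relabeling the basis. So (11) gives equal weights in the first factor.

The values $Q(\nu_{p+})$ and $Q(\nu_{p-})$ also do not depend on $p$. For $s=T$ both vanish. For $s<T$, their difference is the probability that two independent completions differ in position $s+1$:
$$Q(\nu_{p+})-Q(\nu_{p-})=(1-\theta_{s+1}^2)/2 .$$
By (11), the mean of the new sign in the second factor is
$$\theta_s=\tanh\frac{\phi(|B\nu_{p+}|^2)-\phi(|B\nu_{p-}|^2)}2 .$$
This proves the claim. Since $\frac12\le\phi'\le1$ on $[0,4\rho^2]$, equation (12) gives $\theta_T=0$ and $\eta/9\le\theta_s\le\eta/4$ for $s<T$.

At the top of block $j$, the two $\mathbb C$-components are $\rho$ and $\rho\prod_s(1+\mathrm i\theta_s/\sqrt T)$. They are the same for all histories, so the remaining midpoints preserve them. The product has modulus at least one, and its argument lies between $\eta\sqrt T/20$ and $\eta\sqrt T/4$. Its imaginary part is therefore at least $\eta\sqrt T/25$. □

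#### A.2 An entropy bound for sparse points

**Lemma V.2:** If $\rho_0$ is small enough, then every $v\in\mathrm{co}_k(S)$ satisfies
$$|D(v)|\le C\rho\eta\sqrt{n+\ln k}.$$

*Proof.* By continuity, we may assume that $v$ is the root of a finite midpoint tree with at most $k$ distinct elements at its leaves. The tree may have any size.

Fix $j$, and omit it from $A_j,B_j,Q_j$. Attach three probability vectors $\omega,\mu,\nu$ to every node. At a leaf, all three are the point mass at its index. At an internal node, $\omega$ is the plain average of the children's vectors. The vectors $\mu$ and $\nu$ are averaged with the weights (11) of the factors of $A$ and $B$, respectively. Thus the two coordinates of the node are $A\mu$ and $B\nu$. Note that $\omega$ does not depend on $j$.

At an internal node, use subscripts $0,1$ for the children and $\Delta$ for the difference of a quantity between them. Write
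$$\nu=p_0\nu_0+p_1\nu_1,\qquad\mu=p_0'\mu_0+p_1'\mu_1 .$$
All these weights are at least $1/3$, since $1\le\gamma\le2$ here. By the *gap* of a quantity $F$ we mean $F-p_0F_0-p_1F_1$.

*Step 1: entropy controls changes in $Q$.* Let $m$ be the distribution of the history under $\nu$. Let $\alpha_h$ be the conditional distribution of $z_j$ given $h$, and let $H_j(\nu)$ be the corresponding conditional entropy.

We can write $Q(\nu)=\sum_hm(h)^2s(\alpha_h)$, where $s$ is a quadratic form with entries in $[0,1]$. Put
$$\Sigma=\sum_h\min(m_0(h),m_1(h))\,\|\Delta\alpha_h\|_1^2 ,$$
omitting terms whose coefficient is zero. By the Cauchy–Schwarz inequality,
$$|\Delta Q|\le\sum_h|\Delta(m(h)^2)|+2\sum_h\min(m_0(h),m_1(h))\|\Delta\alpha_h\|_1\le2|\Delta m|+2\sqrt\Sigma .$$
The gap of $1-|m|^2$ is $p_0p_1|\Delta m|^2$. The gap of $H_j(\nu)$ is
$$\sum_h\sum_{i=0,1}p_im_i(h)\,\mathrm{KL}(\alpha_{i,h}\,\|\,\alpha_h),$$
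which is at least $\Sigma/12$ by Pinsker's inequality. Hence
$$F=H_j(\nu)+1-|m|^2\quad\text{has gap at least }(\Delta Q)^2/96. \tag{14}$$

*Step 2: comparison of the weights.* Set
$$x=A\nu,\qquad\xi=A\mu-A\nu,\qquad\bar\xi=p_0\xi_0+p_1\xi_1 .$$
Then $|x|\le2\rho$ and $|\xi|\le4\rho$. Also $|D_j|\le|\xi|$, because $A\nu$ and $B\nu$ have the same $\mathbb C$-component. Introduce the normalized quantities
$$X=\frac{|\Delta x|}\rho,\quad Y=\frac{|\bar\xi|}\rho,\quad U=\frac{|\Delta\xi|}\rho,\quad G=U+XY,\quad J=\eta(|\Delta Q|+X).$$
We have $X,Y\le4$ and $U\le8$.

Let $a=|A\mu|^2$. By (12), $|B\nu|^2=a+g$, where $g=\eta Q(\nu)-2\langle x,\xi\rangle-|\xi|^2$. The log odds of $p_0$ and $p_0'$ are $\Delta\phi(a+g)$ and $\Delta\phi(a)$. We have
$$\phi(a+g)-\phi(a)=g\int_0^1\phi'(a+tg)\,dt,$$
and $\phi',\phi''$ are bounded on $[0,4\rho^2]$. Therefore
$$|p_0-p_0'|\le C\big(|\Delta g|+|g_1||\Delta a|\big).$$
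Directly from the definitions,
$$|\Delta g|\le\eta|\Delta Q|+2|\xi_1||\Delta x|+12\rho|\Delta\xi|,$$
$$|g_1|\le\eta+8\rho|\xi_1|,\qquad|\Delta a|\le4\rho(|\Delta x|+|\Delta\xi|).$$
Using $|\xi_1|\le\rho(Y+U)$, we obtain $|p_0-p_0'|\le C(J+\rho^2G)$.

Now $\xi=\bar\xi+(p_0'-p_0)(\Delta x+\Delta\xi)$. Since $Y(X+U)\le4G$ and $X+U\le12$, expanding the square gives
$$\frac{|\xi|^2-|\bar\xi|^2}{\rho^2}\le C\big(JG+J^2+\rho^2G^2\big). \tag{15}$$

*Step 3: a potential function.* Put $\lambda=8\rho^2-|x|^2\in[4\rho^2,8\rho^2]$ and $\Psi=|\xi|^2/\lambda$. Let $\bar\lambda=p_0\lambda_0+p_1\lambda_1$. Since $x=p_0x_0+p_1x_1$, we have
$$\lambda=\bar\lambda+p_0p_1\rho^2X^2,\qquad|\Delta\lambda|/\bar\lambda\le X .$$
Completing the square gives
$$p_0\Psi_0+p_1\Psi_1-\frac{|\bar\xi|^2}\lambda=\sum_{i=0,1}\frac{p_i}{\lambda_i}\Big|\xi_i-\frac{\lambda_i}{\bar\lambda}\bar\xi\Big|^2+|\bar\xi|^2\Big(\frac1{\bar\lambda}-\frac1\lambda\Big).$$
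The two vectors in the sum differ by at least $\rho(U-XY)_+$, so the sum is at least $c(U-XY)_+^2$. The last term is at least $cX^2Y^2$. Together they are at least $cG^2$. With (15), this yields
$$\Psi-p_0\Psi_0-p_1\Psi_1\le-cG^2+C(JG+J^2+\rho^2G^2).$$
If $\rho_0$ is small enough, the right side is at most $CJ^2$.

By (14), the nonnegative quantity $K=F+\lambda/\rho^2$ has gap at least $c((\Delta Q)^2+X^2)$. For a suitable absolute constant $C_2$, the value of $\Psi-C_2\eta^2K$ at a node is thus at most a weighted average of its values at the children. At the leaves $\xi=0$, so this value is nonpositive at every node. Since $K\le H_j(\nu)+9$, at the root we obtain
$$|D_j(v)|^2\le C\rho^2\eta^2\big(1+H_j(\nu)\big). \tag{16}$$

*Step 4: summing over the blocks.* The function $\gamma=\cosh d(0,\cdot)$ is geodesically convex. By (11), this gives the entrywise inequality
$$\gamma(B\nu)\,\nu\le\tfrac12\gamma(B\nu_0)\,\nu_0+\tfrac12\gamma(B\nu_1)\,\nu_1 .$$
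Induction from the leaves gives $\nu\le\gamma(B\nu)\nu\le2\omega$.

Extend conditional entropy homogeneously to nonnegative vectors. The extension is concave and nonnegative, hence superadditive and monotone. So $H_j(\nu)\le2H_j(\omega)$. By the chain rule, $\sum_jH_j(\omega)$ is the entropy of $\omega$, which is at most $\ln k$. Summing (16) over $j$ proves the lemma. □

*Proof of Theorem V.1.* By rescaling, assume $\kappa=1$. If $R\le3\rho_0$, take $n=1$ and $\rho=R/3$. Otherwise take $\rho=\rho_0$ and $n=\lfloor(R/(3\rho_0))^2\rfloor$. In both cases $S\subset B(o,R)$. Up to absolute constant factors, $n$ equals $1+\tau$, $\rho^2$ equals $\min(1,\tau)$, and $\rho\sqrt n$ equals $R$.

Let $T=\lceil C_3(1+n^{-1}\ln k)\rceil$. For a large enough absolute constant $C_3$, Lemmas V.1 and V.2 give
$$|D(w)|\ge\frac{\rho\eta\sqrt{nT}}{25},\qquad|D(v)|\le\frac{\rho\eta\sqrt{nT}}{50}\quad\text{for all }v\in\mathrm{co}_k(S). \tag{17}$$
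By (13), $d(v,w)\ge c\rho^3\sqrt{n/T}$, which is the stated bound. □

### B. Positive definite matrices

Give the real positive definite matrices of a fixed size the affine-invariant distance
$$d(P,Q)=\|\ln(P^{-1/2}QP^{-1/2})\|_F .$$
This is a Hadamard manifold, and its midpoint is the matrix geometric mean [19, Chapter II.10]. At the identity, the sectional curvature of an orthonormal pair $X,Y$ is $-\frac14\|XY-YX\|_F^2$. All sectional curvatures therefore lie in $[-1,0]$, for every matrix size.

**Corollary V.1:** Fix $R>0$. The supremum of $d(x,\mathrm{co}_k(S))$ over all matrix sizes, all $S\subset B(I,R)$ and all $x\in\overline{\mathrm{co}}(S)$ is of exact order $1/\sqrt{\ln k}$. The implied constants depend only on $R$.

*Proof.* The upper bound is Theorem IV.1. For the lower bound, the matrices
$$\exp\begin{pmatrix}0&b^{\mathsf T}\\ b&0\end{pmatrix},\qquad b\in\mathbb R^m,$$
form the symmetric space of $SO_0(m,1)$. This is a totally geodesic hyperbolic space of curvature $-1/8$. Block diagonal matrices then give a totally geodesic copy of any finite product of such spaces. These embeddings preserve distances and convex hulls, so Theorem V.1 applies with $\kappa=1/8$. □

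### C. Least squares approximation

Consider $f(v)=\frac12d(v,v_*)^2$. In a Hilbert space, the rate is $O(1/k)$ whether or not $v_*$ lies in the hull [3], [4]. In the bounds of [6], the two cases differ by a constant factor. Here they have different orders.

**Corollary V.2:** Let $V$ range over products of two hyperbolic spaces of curvature $-1$, with $S\subset B(o,1)$ and $v_*\in B(o,2)$. The worst-case value of $\inf_{v\in\mathrm{co}_k(S)}\Delta f(v)$ is of exact order

- $1/\ln k$, if $v_*$ is required to lie in $\overline{\mathrm{co}}(S)$;
- $1/\sqrt{\ln k}$, without this requirement.

*Proof.* The upper bounds follow from (3) and Theorem IV.2. For the lower bounds, use the construction with $n=1$, $\rho=\rho_0$ and $T=\lceil C_3(1+\ln k)\rceil$. The choice $v_*=w$ proves the first assertion.

For the second, put $g=\operatorname{Im}D_1$. Lemma V.1 and (17) give
$$g(w)-g(v)\ge c/\sqrt{\ln k}\qquad\text{for all }v\in\mathrm{co}_k(S).$$
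A Klein coordinate is a ratio of two hyperboloid coordinates, with denominator at least one. Each hyperboloid coordinate $X$ satisfies $\nabla^2X=XI$. Hence $\|\nabla^2g\|\le\Lambda$ on $B(o,1)$, for an absolute constant $\Lambda\ge2$.

Take $v_*=\exp_w(\nabla g(w)/\Lambda)$, which lies in $B(o,2)$ by (13). By (3) and Taylor's formula for $g$, every $v\in B(o,1)$ satisfies
$$f(v)-f(w)\ge-\frac{\langle\nabla g(w),\log_wv\rangle}\Lambda+\frac{d(v,w)^2}2\ge\frac{g(w)-g(v)}\Lambda .$$
Since $w$ belongs to the hull, $\Delta f(v)\ge f(v)-f(w)$, and the result follows. □

The embedding in Section V-B carries both examples to positive definite matrices, with all distances multiplied by $\sqrt8$. The objectives are smooth and strongly geodesically convex, with constants independent of the dimension. Thus the $O(1/k)$ theorem of [6] fails in these spaces for every method whose output lies in the hull of $k$ library elements.

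## VI. Conclusion

In Hadamard manifolds with curvature bounded below, the geodesic hull of a bounded library admits sparse approximations at a rate independent of the dimension. For fixed $\kappa R^2>0$, accuracy $\epsilon$ needs $\exp(\Theta(R^2/\epsilon^2))$ elements in the worst case, and this case occurs for positive definite matrices. Allowing operations in tangent spaces reduces the number to a quasi-polynomial in $R/\epsilon$.

Three questions remain. Our bounds match in $k$, but not in their dependence on $\kappa R^2$. We do not know whether the count in Theorem IV.3 can be made polynomial. Finally, our upper bounds start from a representation of the target, as Maurey's does. They do not provide an efficient greedy rule for finding the approximant from the objective alone.
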